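# LARGE RESOLVENT INDEXES AND WEAK DIVERGENCE FOR TWO ACCRETIVE OPERATORS IN STRICTLY CONVEX OPIAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chebbi and Xu proved weak convergence of an averaged resolvent scheme to a common zero of two m-accretive operators in uniformly convex spaces with Opial's property or a Fréchet differentiable norm. We construct an equivalent norm on $\ell^2$ which has both properties and is locally uniformly convex. In this norm, for every choice of their weights and of indexes tending to infinity, the scheme diverges weakly for some pair of operators with a common zero. We also find the sets $S$ of steps at which the indexes can be left unrestricted. Let the weights stay away from $0$ and $1$, and let the indexes outside $S$ stay away from $0$ and $\infty$. Then weak convergence is guaranteed in all reflexive strictly convex Opial spaces if and only if $S$ is translation-finite. The squares form such a set, and the primes do not.

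*2020 Mathematics Subject Classification.* 47H06, 47J25, 47H09, 46B03.

*Key words and phrases.* Accretive operator, resolvent, weak convergence, Opial's property, local uniform convexity, translation-finite set.

## 1. Introduction

An operator $A\subset E\times E$ in a real Banach space $E$ is accretive if
$$\|x-x'\|\le\|x-x'+r(y-y')\|$$
for all $(x,y),(x',y')\in A$ and $r>0$. It is m-accretive if, moreover, each $I+rA$ is onto. The resolvent $J_r^A=(I+rA)^{-1}$ of index $r$ is then a nonexpansive self-map of $E$ whose fixed points are the zeros of $A$.

The approximation of zeros by iterated resolvents was developed by Rockafellar [12] in Hilbert spaces, and by Reich [11] and others in uniformly convex spaces. For two m-accretive operators with a common zero, Wang, Chebbi and Xu [16] proposed the scheme
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[\beta_nJ^A_{r_n}x_n+(1-\beta_n)J^B_{s_n}x_n\big],\qquad n\ge0,\tag{1.1}$$
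with positive indexes $r_n,s_n$ and weights satisfying

- $(\alpha)$ $\ 0<\underline\alpha\le\alpha_n\le\overline\alpha<1$;
- $(\beta)$ $\ 0<\underline\beta\le\beta_n\le\overline\beta<1$.

They assumed that $E$ is uniformly convex and has Opial's property or a Fréchet differentiable norm. They obtained weak convergence in two regimes: the indexes stay in a compact subinterval of $(0,\infty)$, or both tend to infinity [16, Theorem 3.3]. In the second regime they also allowed $\alpha_n=0$ [16, Theorem 3.5].

For constant parameters, uniform convexity is more than is needed. The asymptotic regularity theorems of Ishikawa [8] and of Edelstein and O'Brien [7], combined with results of Opial [10] and Bruck [1], give weak convergence in every reflexive strictly convex Opial space. That argument depends on iterating a single map. Products of different maps were studied by Dye, Khamsi and Reich [5] and, in Opial spaces, by Dye, Kuczumow, Lin and Reich [6]. This theory typically uses conditions of type (W), which force $x_{n+1}-x_n\rightharpoonup0$. Strict convexity gives no such uniform control over varying resolvents.

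This paper shows that the two regimes of [16] behave differently once uniform convexity is weakened. We construct a space $E_0$, isomorphic to $\ell^2$, whose norm is locally uniformly convex, is Fréchet differentiable and has Opial's property. The main results are the following.

1. Suppose that $0\le\alpha_n\le\overline\alpha<1$, that $(\beta)$ holds, that $\inf r_n>0$ and that $s_n\to\infty$. Then (1.1) diverges weakly in $E_0$ for a suitable starting point and suitable operators with a common zero (Theorem 5.1). So no parameter choice in the second regime permits replacing uniform convexity by local uniform convexity.

2. Assume $(\alpha)$ and $(\beta)$, and let the indexes stay in a compact subinterval of $(0,\infty)$ except on a set $S$ of steps, where they are arbitrary. Then convergence is guaranteed in all reflexive strictly convex Opial spaces exactly when $S$ is translation-finite (Theorem 5.3). For every other $S$ there is a counterexample in $E_0$ with $r_n\equiv1$.

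Translation-finite sets were introduced by Ruppert [13] in the study of weakly almost periodic functions; see also [2]. We know of no earlier use of them for resolvent iterations. In both results the space is fixed and the operators depend on the parameters. The second result classifies sets of steps, not individual index sequences.

Section 2 collects definitions and known facts. Section 3 proves that translation-finiteness is sufficient. Section 4 constructs $E_0$ and the maps used in the examples, and Section 5 proves the main results.

## 2. Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$, denote the unit vectors of sequence spaces by $e_j$, and use $\rightharpoonup$ for weak convergence.

Opial's property will be used in the form
$$u_n\rightharpoonup0,\quad x\ne0\quad\Longrightarrow\quad\liminf_{n\to\infty}\big(\|u_n+x\|-\|u_n\|\big)>0.$$
Passing to subsequences shows that this is equivalent to the usual definition. A norm is locally uniformly convex if $\|x_n\|=\|x\|=1$ and $\|x_n+x\|\to2$ imply $x_n\to x$.

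We call a norm *regular* if it is locally uniformly convex, is Fréchet differentiable away from $0$, and has Opial's property. Hilbert norms are regular, and so is the $\ell^2$-sum of two regular norms.

We use Šmulian's lemma [4] in the following form. If the norm has Fréchet derivative $f$ at a unit vector $x$, and $\|f_n\|\le1$ and $f_n(x)\to1$, then $\|f_n-f\|\to0$. We also use the continuity of $r\mapsto J_r^Ax$ on $(0,\infty)$, which follows from the resolvent identity.

A set $S\subset\mathbb N$ is *translation-finite* if every infinite $D\subset\mathbb N$ has a finite subset $F$ such that $n+F\subset S$ for only finitely many $n\in\mathbb N$. If the gaps of $S$ tend to infinity, any two-point subset $F$ will do.

**Lemma 2.1.** *If $G$ is a nonexpansive self-map of a Banach space, then $I-G$ is m-accretive. Its resolvent $R_r^G:=J_r^{I-G}$ leaves invariant every closed convex set that is invariant under $G$.*

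This standard fact holds because $R_r^G\xi$ is the fixed point of the strict contraction $\zeta\mapsto(\xi+rG\zeta)/(1+r)$.

**Lemma 2.2** ([14]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm. Suppose that its nonempty weakly compact convex subsets have the fixed point property for nonexpansive maps. If $A$ is m-accretive and has a zero, then for every $x\in E$ the points $J_r^Ax$ converge strongly to a zero of $A$ as $r\to\infty$.*

**Lemma 2.3** ([15]). *There are infinite sets $\{a_1,a_2,\dots\}$ and $\{b_1,b_2,\dots\}$ of natural numbers such that $a_i+b_j$ is prime whenever $i<j$.*

## 3. The criterion and its sufficiency

The following lemma replaces the estimates that uniform convexity provides in [16].

**Lemma 3.1.** *Let $E$ be reflexive and strictly convex with Opial's property, and let $S$ be translation-finite. Let $T_n:E\to E$ be nonexpansive maps that fix every point of a nonempty set $K$. Assume that*

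(a) *$\{T_nx:n\notin S\}$ is relatively compact for every $x\in E$;*

(b) *$\inf_{n\notin S}\|x-T_nx\|>0$ for every $x\notin K$.*

*If $0<\eta<1$ and $x_{n+1}=\eta x_n+(1-\eta)T_nx_n$, then $\{x_n\}$ converges weakly to a point of $K$.*

*Proof.* For $p\in K$ the sequence $\|x_n-p\|$ is nonincreasing, so $\{x_n\}$ is bounded. Let $\Omega$ be the compact space of free ultrafilters on $\mathbb N$. Translation induces a homeomorphism $\omega\mapsto\omega+1$ of $\Omega$, with $\lim_{\omega+1}t_n=\lim_\omega t_{n+1}$ for bounded real sequences. Put
$$v(\omega)=\text{weak-}\lim_\omega x_n,\qquad\rho(\omega)=\lim_\omega\|x_n-v(\omega)\|.$$
The map $v$ is continuous into the weak topology. Moreover,
$$\rho(\omega)<\lim_\omega\|x_n-x\|\qquad\text{for }x\ne v(\omega).\tag{3.1}$$
Indeed, the weak topology is metrizable on bounded subsets of the closed span of $\{x_n\}$. Hence one subsequence realizes $v(\omega)$ and both limits in (3.1), and Opial's property applies. By (3.1), $\rho$ is an infimum of continuous functions, so it is upper semicontinuous.

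Let $S^*$ be the open set $\{\omega:S\in\omega\}$. For $\omega\notin S^*$, the strong limit $T_\omega x=\lim_\omega T_nx$ exists by (a). Set
$$v'(\omega)=\eta v(\omega)+(1-\eta)T_\omega v(\omega).$$
Nonexpansiveness gives $\lim_\omega\|x_{n+1}-v'(\omega)\|\le\rho(\omega)$. Thus, for $\omega\notin S^*$,
$$\rho(\omega+1)\le\rho(\omega),\quad\text{with equality only if }v(\omega+1)=v'(\omega).\tag{3.2}$$

For every $\omega$, the set $D=\{k\ge0:\omega+k\in S^*\}$ is finite. To see this, note that for each finite $F\subset D$ the set $\{n:n+F\subset S\}$ belongs to $\omega$ and is therefore infinite. Since $S$ is translation-finite, $D$ cannot be infinite.

*Step 1: the closure of every forward orbit in $\Omega$ contains some $\omega_0$ with $v(\omega_0)\in K$.* Inside this closure, choose a minimal nonempty closed set $M$ with $M+1\subset M$. Then $M+1=M$, and every forward orbit in $M$ is dense in $M$. If $M$ met $S^*$, these orbits would visit $S^*$ infinitely often. Hence $M\cap S^*=\emptyset$.

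The set $N$ of maximizers of $\rho$ on $M$ is nonempty and closed, and $N-1\subset N$ by (3.2). So $\bigcap_{k\ge0}(N-k)$ is nonempty, closed and forward invariant, and must equal $M$. Therefore $\rho$ is constant on $M$, and (3.2) gives $v(\omega+1)=v'(\omega)$ on $M$.

Fix $p\in K$, and let $\omega_0$ minimize the lower semicontinuous function $\|v(\omega)-p\|$ on $M$. Then
$$\|v'(\omega_0)-p\|\ge\|v(\omega_0)-p\|\ge\|T_{\omega_0}v(\omega_0)-p\|.$$
Strict convexity gives $T_{\omega_0}v(\omega_0)=v(\omega_0)$, and (b) gives $v(\omega_0)\in K$.

*Step 2: $v$ is constant.* Since $\lim_n\|x_n-p\|$ exists for all $p\in K$, (3.1) shows that $v$ takes only one value in $K$. After a translation we may assume that this value is $0$. Put $\gamma=\lim_n\|x_n\|$.

Suppose that $v(\omega)\ne0$ for some $\omega$. Write $v_k=v(\omega+k)$ and $\varepsilon_k=\gamma-\rho(\omega+k)$. Then $\varepsilon_0>0$ by (3.1). The inequality
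$$\|x_{n+k+1}-\eta v_k\|\le\eta\|x_{n+k}-v_k\|+(1-\eta)\|x_{n+k}\|$$
gives $\varepsilon_{k+1}\ge\eta\varepsilon_k$ for all $k$. By (3.2), $\varepsilon_{k+1}\ge\varepsilon_k$ for all but finitely many $k$. Hence $\varepsilon:=\inf_k\varepsilon_k>0$.

Fix $L\in\mathbb N$ and choose norm-one functionals $f_n$ with $f_n(x_{n+L})=\|x_{n+L}\|$. We claim that
$$\lim_\omega f_n(x_{n+k})=\gamma\qquad(0\le k\le L).$$
This holds for $k=L$. If it holds for $k+1$, then
$$\gamma=\eta\lim_\omega f_n(x_{n+k})+(1-\eta)\lim_\omega f_n(T_{n+k}x_{n+k}).$$
Both limits on the right are at most $\gamma$, so the claim holds for $k$.

It follows that $\lim_\omega f_n(v_k)\ge\gamma-\rho(\omega+k)\ge\varepsilon$ for $k\le L$. As $L$ is arbitrary, every convex combination of the $v_k$ has norm at least $\varepsilon$. But $0$ lies in the weak closure of $\{v_k\}$ by Step 1. This contradicts Mazur's theorem. Hence $v\equiv0$, that is, $x_n\rightharpoonup0$. □

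**Theorem 3.2.** *Let $E$ be reflexive and strictly convex with Opial's property, and let $A,B$ be m-accretive with a common zero. Assume $(\alpha)$, $(\beta)$ and*
$$0<\underline c\le r_n,s_n\le\overline c<\infty\qquad\text{for }n\notin S,\tag{3.3}$$
*where $S$ is translation-finite. Then every sequence generated by (1.1) converges weakly to a common zero.*

*Proof.* Take $K=A^{-1}(0)\cap B^{-1}(0)$, $\eta=\underline\alpha$ and
$$T_n=\frac{(\alpha_n-\eta)I+(1-\alpha_n)[\beta_nJ^A_{r_n}+(1-\beta_n)J^B_{s_n}]}{1-\eta}.$$
Condition (a) follows from (3.3) and the continuity of resolvents in the index.

If the infimum in (b) vanishes at $x$, then compactness of the parameter range gives $x=\beta J_r^Ax+(1-\beta)J_s^Bx$ for some $\beta\in(0,1)$ and $r,s>0$. For $p\in K$, both resolvent values lie in the ball with center $p$ and radius $\|x-p\|$. By strict convexity both equal $x$, so $x\in K$. Thus Lemma 3.1 applies. □

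**Remark 3.3.** If the norm is also uniformly Gâteaux differentiable, then (3.3) can be replaced by $\inf_n\min\{r_n,s_n\}>0$. Indeed, reflexive Opial spaces have the fixed point property required in Lemma 2.2. The resolvent paths therefore extend continuously to $[\underline c,\infty]$, and the proof above works with $S=\emptyset$. So the Fréchet differentiable norm in our examples cannot be replaced by a uniformly Gâteaux differentiable one.

## 4. The space and its operators

We begin with a renorming lemma. Its first step is a homogeneous form of Moreau's regularization [9].

**Lemma 4.1.** *On a Hilbert space $H$, let $h$ be an equivalent regular norm and $g$ a continuous seminorm. Let $\lambda(x)$ be the Hilbert norm of the image of $x$ under a compact linear operator. Suppose that, for every $x\ne0$,*

(i) *$\lambda(x)=0$ implies $g(x)<h(x)$;*

(ii) *$\lambda(x)+\liminf_n\big(g(x+u_n)-g(u_n)\big)>0$ whenever $u_n\rightharpoonup0$.*

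*Then there is a regular norm on $H$ such that*
$$\max\{g+\lambda,h\}\le\|\cdot\|\le\max\{g+3\lambda,h\}.\tag{4.1}$$

*Proof.* Scale the Hilbert norm $|\cdot|$ so that $g\le|\cdot|$. The set $C=\{f\in H:\langle f,\cdot\rangle\le g\}$ is a closed convex symmetric subset of the unit ball. For $t\ge0$ put
$$\Phi(x,t)=\max_{f\in C}\{\langle f,x\rangle+t(2-|f|^2)\}.$$
This function is sublinear, even in $x$ and nondecreasing in $t$. For $t>0$ it equals
$$2t+\frac{|x|^2}{4t}-t\operatorname{dist}\Big(\frac{x}{2t},C\Big)^2,$$
so it is Fréchet differentiable there. Hence $G(x)=\Phi(x,\lambda(x))$ is a seminorm with $g+\lambda\le G\le g+2\lambda$, and it is Fréchet differentiable where $\lambda>0$. Define
$$\Psi(a,b,t)=\max_{0\le\mu\le1}\{(1-\mu)a+\mu b+(\sqrt\mu-\mu)t\},\qquad\|x\|=\Psi(G(x),h(x),\lambda(x)).$$
Since $0\le\sqrt\mu-\mu\le1-\mu$, this is a norm satisfying (4.1).

*Differentiability.* For $t>0$ the maximizing $\mu$ is unique and positive, so $\Psi$ is differentiable there. Thus the norm is Fréchet differentiable where $\lambda>0$. If $x\ne0$ and $\lambda(x)=0$, then the norm coincides with $h$ near $x$ by (i) and (4.1), and $\mu=1$ is the maximizer at $x$.

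*Strict convexity.* Let $\|x\|=1$, and let $\mu>0$ be the maximizer at $x$. The norm
$$\|\cdot\|_x=(1-\mu)G+\mu h+(\sqrt\mu-\mu)\lambda$$
is strictly convex, is at most $\|\cdot\|$, and equals $1$ at $x$. Hence $x$ is an extreme point of the unit ball.

*Local uniform convexity.* Suppose also that $\|x_n\|=1$ and $\|x_n+x\|\to2$. Apply Šmulian's lemma to functionals norming $x_n+x$. It gives $f(x_n)\to1$, where $f$ is the derivative of the norm at $x$. Reflexivity and strict convexity then give $x_n\rightharpoonup x$. The three summands of $\|\cdot\|_x$ are weakly lower semicontinuous and $\|x_n\|_x\le\|x\|_x$, so $h(x_n)\to h(x)$. Since $h$ is locally uniformly convex, $x_n\to x$.

*Opial's property.* If $u_n\rightharpoonup0$, then $\lambda(u_n)\to0$. By (4.1),
$$\|u_n\|\le\max\{g(u_n),h(u_n)\}+o(1),$$
$$\|x+u_n\|\ge\max\{g(x+u_n)+\lambda(x),h(x+u_n)\}-o(1).$$
Now use (ii) and Opial's property of $h$. □

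We apply the lemma twice. For $y\in\ell^2$, let $g_0(y)$ be the sum of the six largest numbers $|y_m|$, and put $\lambda(y)=(\sum_m4^{-m}y_m^2)^{1/2}$. Deleting finitely many initial coordinates shows that
$$\liminf_n\big(g_0(y+u_n)-g_0(u_n)\big)\ge0\qquad\text{if }u_n\rightharpoonup0.$$
Since $\lambda$ vanishes only at $0$, Lemma 4.1 applies with the usual norm as $h$. It gives an equivalent regular norm $Y$ on $\ell^2$ with
$$Y\ge g_0,\qquad Y(e_m)\le1+3\cdot2^{-m}.\tag{4.2}$$

Next put $c_l=2^{-l-1}$, so that $\sum_lc_l=1$. For a real sequence $w$, write
$$\|w\|_p=\Big(\sum_lc_l|w_l|^p\Big)^{1/p}\quad(p=1,2),\qquad\bar w=\sum_lc_lw_l.$$
Let $V$ be the Hilbert space $\{w:\|w\|_2<\infty\}$. We have $\sum_{l\ge d}c_l|w_l|\le2^{-d/2}\|w\|_2$. Hence $\|w\|_1\le\|w\|_2$, and weakly null sequences in $V$ tend to zero in $\|\cdot\|_1$.

On $V\times\ell^2$ take
$$g(w,y)=\|w\|_1+Y(y),\qquad h(w,y)=\big(4\|w\|_2^2+\tfrac14Y(y)^2\big)^{1/2},\qquad\lambda(w,y)=\lambda(y).$$
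The preceding observations and the regularity of $Y$ verify the hypotheses of Lemma 4.1. We let $E_0$ be $V\times\ell^2$ with the resulting regular norm. This space is isomorphic to $\ell^2$.

The dynamics will be designed in the auxiliary space $X=V\times\ell^1$, with the norm
$$\nu(w,z)=\max\Big\{\|w\|_1+|z|_1,\ \big(4\|w\|_2^2+\tfrac14|z|_1^2\big)^{1/2}\Big\},$$
where $|\cdot|_1$ is the usual norm of $\ell^1$. For $\xi=(w,z)$ we write $\bar\xi=\bar w$. Define the compact convex sets
$$\Sigma_j=\big\{(w,z):0\le w\le1,\ z\ge0,\ \operatorname{supp}z\subset\{j,j+1,j+2\},\ \bar w+|z|_1=1\big\}.$$

A point of $\Sigma_j$ describes a unit mass divided between $V$ and three consecutive sites. In $E_0$, mass at distant sites is almost invisible to the weak topology. One operator will draw mass into $V$, and large indexes of the other will send it to a more distant site.

**Lemma 4.2.** *Let $P,Q:X\to X$ be nonexpansive and fix $0$. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n,s_n>0$. Suppose that $\xi_n\in X$ and $p_n,q_n\in\Sigma_{j(n)}$, where $j(n)\to\infty$. Define the defect at step $n$ as*
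$$\begin{aligned}&\nu\big(p_n+r_n(p_n-Pp_n)-\xi_n\big)+\nu\big(q_n+s_n(q_n-Qq_n)-\xi_n\big)\\&\qquad+\nu\big(\xi_{n+1}-\alpha_n\xi_n-(1-\alpha_n)[\beta_np_n+(1-\beta_n)q_n]\big).\end{aligned}$$
*Assume that, for some $\varepsilon>0$, the defects have sum at most $\varepsilon$ and*
$$\limsup_n\bar\xi_n-\liminf_n\bar\xi_n>4\varepsilon.$$
*Then there are Lipschitz m-accretive operators $A,B:E_0\to E_0$ with $A0=B0=0$, and a point $x_0$, for which (1.1) does not converge weakly.*

*Proof.* For $y\in\ell^2$ put
$$(Wy)_m=\Big(y_m-\sup_{l\ne m,\ l\equiv m\ (\mathrm{mod}\ 3)}y_l\Big)^+.$$
Then $Wy$ has at most one nonzero coordinate in each residue class. We claim that
$$|Wy-Wy'|_1\le g_0(y-y').\tag{4.3}$$
Fix a class. If both vectors vanish on it outside one position $m$, the class contributes at most $|y_m-y'_m|+\sup_{l\ne m}|y_l-y'_l|$, with $l$ ranging over the class. If they are nonzero at distinct positions $m$ and $m'$, it contributes at most $(y_m-y_{m'})+(y'_{m'}-y'_m)$. In both cases the contribution is at most the sum of the two largest $|y_l-y'_l|$ in the class. This proves (4.3).

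Let $\theta_m=(1+6\cdot2^{-m})^{-1}$. Each integer occurs as $j(n)$ only finitely often. So there is a strictly increasing $\pi:\mathbb N\to\mathbb N$ with $\pi(j)\equiv j\pmod 3$ and
$$\sum_n(r_n+s_n)(1-\theta_{\pi(j(n))})\le\varepsilon.$$
Define $\iota:X\to E_0$ and $\Pi:E_0\to X$ by
$$\iota(w,z)=\Big(w,\sum_j\theta_{\pi(j)}z_je_{\pi(j)}\Big),\qquad\Pi(w,y)=\big(w,((Wy)_{\pi(j)})_j\big).$$
By (4.2), $(Y+3\lambda)(\theta_me_m)\le1$. The upper bound in (4.1) therefore shows that the linear map $\iota$ is nonexpansive. The lower bound, with (4.2) and (4.3), shows that $\Pi$ is nonexpansive. Hence
$$A=I-\iota P\Pi,\qquad B=I-\iota Q\Pi$$
are Lipschitz and m-accretive, and they vanish at $0$.

If $p\in\Sigma_j$, then $W$ fixes the second component of $\iota p$, so $\nu(\Pi\iota p-p)\le1-\theta_{\pi(j)}$. Since $\iota p=J_r^A(\iota p+rA\iota p)$, we obtain
$$\|J_r^A\iota\xi-\iota p\|\le\nu\big(p+r(p-Pp)-\xi\big)+r(1-\theta_{\pi(j)}).$$
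The same estimate holds for $B$ and $Q$.

Start (1.1) at $x_0=\iota\xi_0$. Each step is nonexpansive, so adding the errors gives $\|x_n-\iota\xi_n\|\le2\varepsilon$ for all $n$. The functional $(w,y)\mapsto\bar w$ has norm at most $1$ on $E_0$, so its values at $x_n$ do not converge. □

The next lemma will be applied to differences of points and of their images.

**Lemma 4.3.** *Let $(w,z),(w',z')\in X$ and $u\ge0$ satisfy*
$$\|w'\|_1+|z'|_1\le\|w\|_1+|z|_1,\qquad\|w'\|_2^2\le\tfrac12\big(\|w\|_2^2+u^2\big).$$
*Suppose that one of the following holds:*

(i) *$u\le|z|_1/4$;*

(ii) *$u\le\|w\|_1$ and $|z'|_1\le|z|_1+\|w\|_1-u$.*

*Then $\nu(w',z')\le\nu(w,z)$.*

*Proof.* We may assume $\nu(w,z)=1$. Then $\|w\|_2^2\le\frac14$ and $|z|_1,|z'|_1\le1$. It remains to bound $4\|w'\|_2^2+\frac14|z'|_1^2$ by $1$. In case (i) it is at most $\frac12+\frac18+\frac14$. In case (ii) it is at most
$$2\|w\|_2^2+2u^2+\tfrac14\big(|z|_1+\|w\|_1-u\big)^2.$$
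This is a convex function of $u$. It is at most $\frac34$ at $u=0$, and at most $4\|w\|_2^2+\frac14|z|_1^2\le1$ at $u=\|w\|_1$. □

For $u\in\mathbb R$ and $w\in V$, write $u\frown w=(u,w_0,w_1,\dots)$. Then
$$\|u\frown w\|_p^p=\tfrac12\big(|u|^p+\|w\|_p^p\big)\qquad(p=1,2).\tag{4.4}$$

Both examples use the same map $P$. Given $(w,z)\in X$, put $u_{-1}=\bar w$ and, for $j\ge0$,
$$u_j=\begin{cases}u_{j-1},&j\text{ even},\\ \max\{u_{j-1},z_j/4\},&j\text{ odd},\end{cases}\qquad z'_j=z_j-\tfrac12(u_j-u_{j-1}).$$
With $u=\lim_ju_j$, define $P(w,z)=(u\frown w,z')$.

**Lemma 4.4.** *The map $P$ is nonexpansive on $X$ and fixes $0$. Both $P$ and $R_r^P$ map $\Sigma_j$ into itself. On $\Sigma_j$ they increase no coordinate $z_l$, and they preserve $z_l$ for even $l$. If $\xi=(w,z)\in\Sigma_j$, $l$ is odd, and $z$ vanishes at all other odd sites, then*
$$\overline{R_r^P\xi}\ge\frac{r}{8+5r}(\bar w+z_l).\tag{4.5}$$

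*Proof.* At an odd site, the map $(u_{j-1},z_j)\mapsto(u_j,z'_j)$ is continuous. It is the identity on one half-plane and equals $(a,b)\mapsto(b/4,\ a/2+7b/8)$ on the other. Hence it is nonexpansive for the norm $|a|/2+|b|$.

Let $\Delta$ denote the difference between the values of a quantity at two points of $X$. Composing the maps above gives
$$\tfrac12|\Delta u|+|\Delta z'|_1\le\tfrac12|\Delta\bar w|+|\Delta z|_1.$$
The definition of $u$ also gives $|\Delta u|\le\max\{|\Delta\bar w|,|\Delta z|_1/4\}$. By (4.4), Lemma 4.3 applies with the number $|\Delta u|$. So $P$ is nonexpansive, and clearly $P0=0$.

On $\Sigma_j$ we have $0\le u\le1$ and $\frac78z_l\le z'_l\le z_l$. The mass $(u-\bar w)/2$ gained by $V$ is the mass lost by the odd sites. This proves the invariance assertions for $P$, and Lemma 2.1 transfers them to $R_r^P$.

Finally, let $\zeta=R_r^P\xi$ and $m=\bar w+z_l$. The mass of $\zeta$ at site $l$ is $m-\bar\zeta$. Taking means in the resolvent equation gives
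$$\bar\zeta=\bar\xi+\frac r2\big(u(\zeta)-\bar\zeta\big)\ge\frac r2\Big(\frac{m-\bar\zeta}{4}-\bar\zeta\Big),$$
which is (4.5). □

To move mass between sites we use, for numbers $\tau_j\in[0,\infty]$, the map
$$\Lambda z=z+\sum_{j\ge0}\min\{z_j^+,\tau_j\}(e_{j+1}-e_j).\tag{4.6}$$
It is nonexpansive on $\ell^1$, because $\min\{t^+,\tau\}$ and $t-\min\{t^+,\tau\}$ are nondecreasing functions of $t$ with sum $t$. This is an instance of the principle of Crandall and Tartar [3] that maps preserving order and mass are nonexpansive in $L^1$.

## 5. The algorithm and its divergence

**Theorem 5.1.** *Let $0\le\alpha_n\le\overline\alpha<1$, let $(\beta)$ hold, and suppose that $\inf_nr_n>0$ and $s_n\to\infty$. Then there are Lipschitz m-accretive operators $A,B$ on $E_0$ with $A0=B0=0$, and a point $x_0$, for which (1.1) does not converge weakly.*

*Proof.* Choose $\eta>0$ below all the numbers $(1-\alpha_n)\beta_n$ and $(1-\alpha_n)(1-\beta_n)$, and put
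$$\delta=\eta\inf_n\frac{r_n}{8+5r_n}>0.$$
Choose $\varepsilon_j>0$ with $24\sum_j\varepsilon_j<\delta$, and integers $L_j\ge1$ with $(1-\eta/2)^{L_j}\le\varepsilon_j$.

Set $n_0=0$, $\tau_{-1}=\infty$ and $\tau_0=1$. Given $n_j$ and $\tau_j$, choose first $n_{j+1}>n_j+L_j$ and then $0<\tau_{j+1}<\tau_j/2$ so that
$$s_n\tau_j\ge1\quad\text{for all }n\ge n_{j+1}-L_j,\qquad\tau_{j+1}\sum_{n<n_{j+1}}s_n\le\varepsilon_j.\tag{5.1}$$
Define
$$\Gamma(t)=\sum_{j\ge0}\big(\min\{t,\tau_{j-1}\}-\min\{t,\tau_j\}\big)e_j,\qquad Q(w,z)=\big(0,\ \Lambda z+\Gamma(\|w\|_1)\big).$$
For $t\ge0$ the coordinates of $\Gamma(t)$ are nondecreasing in $t$ and have sum $t$. So $Q$ is nonexpansive, and $Q0=0$.

Let $Q_j$ be the nonexpansive map obtained by replacing $\tau_l$ with $\infty$ for $l<j$ and with $0$ for $l>j$. It preserves $\Sigma'_j=\Sigma_j\cap\{z_{j+2}=0\}$, where it has the form
$$Q_j(w,z)=\big(0,\ te_j+(1-t)e_{j+1}\big),\qquad t=(z_j-\tau_j)^++(\bar w-\tau_j)^+.$$

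Start at $\xi_0=(0,e_0)$. For $n_j\le n<n_{j+1}$, put
$$p_n=R^P_{r_n}\xi_n,\qquad q_n=R^{Q_j}_{s_n}\xi_n,\qquad\xi_{n+1}=\alpha_n\xi_n+(1-\alpha_n)[\beta_np_n+(1-\beta_n)q_n].$$
At the last step of this block, modify $\xi_{n_{j+1}}$ by moving its mass at site $j$ to site $j+1$. By induction, $\xi_n,p_n,q_n\in\Sigma'_j$ throughout the block.

We estimate the defects. By (5.1), $\bar q_n=\bar\xi_n/(1+s_n)\le\tau_{j-1}$. So $Qq_n$ and $Q_jq_n$ differ only through the mass that $\Lambda$ and $\Gamma$ send beyond site $j+1$. Each sends at most $\tau_{j+1}$. Therefore $\nu(Qq_n-Q_jq_n)\le4\tau_{j+1}$, and this contributes at most $4\varepsilon_j$ to the defects of the block.

In the last $L_j$ steps of the block we have $s_n\ge1/\tau_j\ge1$, and
$$q_n=\frac{\xi_n+s_n(0,e_{j+1})}{1+s_n}.$$
By Lemma 4.4, each of these steps multiplies $z_j$ by at most $1-\eta/2$. The final modification therefore costs at most $2\varepsilon_j$. The total defect is at most $6\sum_j\varepsilon_j<\delta/4$.

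If $j+1$ is even, the same decay applies to $1-z_{j+1}=\bar w+z_j$, so $\bar\xi_{n_{j+1}}\le\varepsilon_j$. If $j$ is odd, then $\bar w+z_j=1$ at time $n_j$, and (4.5) gives $\bar\xi_{n_j+1}\ge\delta$. Thus $\liminf\bar\xi_n=0$ and $\limsup\bar\xi_n\ge\delta$, and Lemma 4.2 applies. □

When large indexes are rare, the mass in $V$ must survive long runs of ordinary steps without loss. We achieve this by letting it leave $V$ only through remote coordinates. A large index reaches these coordinates at once, whereas ordinary steps reach them only after most of the mass has been removed.

**Theorem 5.2.** *Suppose that $S$ is not translation-finite, and let $\alpha_n=\beta_n=\frac12$ and $r_n=1$ for all $n$. Then there are indexes $s_n\ge1$, equal to $1$ outside $S$, Lipschitz m-accretive operators $A,B$ on $E_0$ with $A0=B0=0$, and a point $x_0$, for which (1.1) does not converge weakly.*

*Proof.* There is an infinite $D\subset\mathbb N$ such that every finite subset of $D$ has infinitely many translates inside $S$. Subtracting $\min D$, we may assume that $0\in D$.

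*Step 1: a family of nonexpansive maps.* Put $Uw=\bar w\frown w$ and $\widetilde U(w,z)=(Uw,z)$. Given integers $0\le d_0<d_1<\cdots$ and thresholds $\kappa_i>0$, let $w^\flat$ be obtained from $w$ by replacing each $w_{d_i}$ with $\min\{w_{d_i},\kappa_i\}$. With $\Lambda$ as in (4.6), define
$$Q(w,z)=\Big(Uw^\flat,\ \Lambda z+\sum_ic_{d_i}(w_{d_i}-\kappa_i)^+e_{2i+2}\Big).\tag{5.2}$$

For two points of $X$, put $u=\|\Delta w^\flat\|_1\le\|\Delta w\|_1$. The sums in (5.2) differ by exactly $\|\Delta w\|_1-u$ in $\ell^1$. By (4.4),
$$\|U\Delta w^\flat\|_1\le u,\qquad\|U\Delta w^\flat\|_2^2\le\tfrac12\big(u^2+\|\Delta w\|_2^2\big).$$
Hence $Q$ is nonexpansive by Lemma 4.3(ii), and $Q0=0$. The same proof works if some or all of the thresholds are omitted. In particular, $\widetilde U$ is nonexpansive.

*Step 2: one excursion.* Define a sequence in $\Sigma_0$ by $\xi^0=(0,e_0)$ and
$$\xi^{k+1}=\tfrac12\xi^k+\tfrac14R_1^P\xi^k+\tfrac14q^k,\qquad q^k=\begin{cases}(0,e_1),&k=0,\\ (0,e_2),&k\in D\setminus\{0\},\\ R_1^{\widetilde U}\xi^k,&k\notin D.\end{cases}$$
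Then $\xi^1=(0,\frac34e_0+\frac14e_1)$, and (4.5) gives
$$\overline{\xi^2}\ge\tfrac1{208}.\tag{5.3}$$

On $\Sigma_0$ put $M(w,z)=\max\{\sup_lw_l,z_0,z_1\}$. The sublevel sets of $M$ are closed, convex and invariant under $P$ and $\widetilde U$, hence under their resolvents. So $M(\xi^k)$ is nonincreasing for $k\ge1$, and it is multiplied by at most $\frac34$ at each $k\in D\setminus\{0\}$. Since $D$ is infinite,
$$M(\xi^k)\to0,\qquad M(q^k)\to0,\qquad\xi^k\to(0,e_2).\tag{5.4}$$

If $\zeta$ is $R_1^P\xi$ or $R_1^{\widetilde U}\xi$, the $V$-coordinates satisfy
$$2w_{l+1}(\zeta)=w_{l+1}(\xi)+w_l(\zeta).$$
By induction on $k$, both $w_l(\xi^k)$ and $w_l(q^k)$ tend to $0$ as $l\to\infty$ for each fixed $k$. Together with (5.4), this gives
$$\varphi_l:=\sup_kw_l(q^k)\to0\qquad(l\to\infty).\tag{5.5}$$

*Step 3: repeating the excursion.* Choose $\varepsilon_i>0$ with $\sum_i\varepsilon_i\le10^{-5}$. Choose integers $L_i\ge3$ and a strictly decreasing sequence $\kappa_i>0$ such that
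$$\nu\big(\xi^{L_i}-(0,e_2)\big)\le\varepsilon_i,\qquad L_i\kappa_i\le\varepsilon_i.$$
By the choice of $D$, there are times $n_i$ with $n_{i+1}>n_i+L_i$ and $n_i+k\in S$ for all $k\in D$ with $k<L_i$.

Let $\xi[i]$ denote $\xi$ with its $z$-component shifted $2i$ places to the right. On $\Sigma_0$ this shift commutes with $P$, with $\widetilde U$ and with their resolvents. The $i$th *period* consists of the times $n_{i-1}+L_{i-1}\le n<n_i+L_i$, where the lower limit is $0$ for $i=0$. In this period put
$$\xi_n=\begin{cases}(0,e_{2i}),&n<n_i,\\ \xi^k[i],&n=n_i+k,\ k\ge0,\end{cases}\qquad p_n=R_1^P\xi_n.$$
These points lie in $\Sigma_{2i}$. Call $n_i$ the *opening* step of the period. Call $n_i+k$ an *absorbing* step if $k\in D$ and $0<k<L_i$. All other steps are *ordinary*. Opening and absorbing steps belong to $S$.

*Step 4: the remaining parameters.* For $i=0,1,\dots$ we choose $d_i,\tau_{2i},\tau_{2i+1}$ and an index $\sigma_i$, in this order, with $d_i$ increasing and $\tau_j$ positive and decreasing. By (5.5), we can take $d_i$ so large and $\tau_{2i}$ so small that
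$$\varphi_{d_i}\le\kappa_i,\qquad(n_i+L_i)\tau_{2i}\le\varepsilon_i\tag{5.6}$$
and, if $i\ge1$,
$$L_{i-1}\sigma_{i-1}\big(2^{-d_i/2}+\tau_{2i}\big)\le\varepsilon_{i-1}.\tag{5.7}$$
Set $\tau_{2i+1}=\varepsilon_i\tau_{2i}$.

Let $Q_i$ be the map (5.2) in which only the threshold at $d_i$ is kept, and every $\tau_j$ other than $\tau_{2i},\tau_{2i+1}$ is replaced by $0$. This map is already determined, and it preserves $\Sigma_{2i}$.

We locate its fixed points $(w,z)$ in $\Sigma_{2i}$. Comparing means in $w=Uw^\flat$ gives $w^\flat=w$. Thus $w=Uw$ is a constant sequence, and its value $t$ lies in $[0,\kappa_i]$. The equation for $z$ then forces $z_{2i}=z_{2i+1}=0$. So every fixed point in $\Sigma_{2i}$ has the form
$$\big(t\mathbf 1,(1-t)e_{2i+2}\big),\qquad0\le t\le\kappa_i.$$
Its distance from $(0,e_{2i+2})$ is less than $3\kappa_i$.

For $\xi\in\Sigma_{2i}$, the points $\zeta=R_s^{Q_i}\xi$ stay in this compact set and satisfy $\zeta-Q_i\zeta=(\xi-\zeta)/s$. They therefore approach the fixed point set as $s\to\infty$. Since $\kappa_i<\kappa_l$ for $l<i$, we can choose $\sigma_i\ge1$ so that, at each of the finitely many absorbing steps $n$ of period $i$, the point $q_n=R_{\sigma_i}^{Q_i}\xi_n$ satisfies
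$$\nu\big(q_n-(0,e_{2i+2})\big)\le3\kappa_i,\qquad w_{d_l}(q_n)<\kappa_l\quad(l<i).\tag{5.8}$$
This completes the induction and determines $Q$.

*Step 5: the defects in period $i$.* The first term of each defect is zero by the definition of $p_n$.

At an ordinary step, set $s_n=1$ and $q_n=R_1^{\widetilde U}\xi_n$. By (5.5) and (5.6), no threshold is exceeded at $q_n$. Hence $\nu(Qq_n-\widetilde Uq_n)\le6\tau_{2i}$. These steps contribute at most $6\varepsilon_i$.

At the opening step, set
$$s_n=\frac1{\tau_{2i}},\qquad q_n=\Big(0,\frac{e_{2i}+s_ne_{2i+1}}{1+s_n}\Big).$$
Formula (4.6) gives
$$\nu\big(q_n+s_n(q_n-Qq_n)-\xi_n\big)\le2s_n\tau_{2i+1}=2\varepsilon_i.$$
Also $\nu(q_n-q^0[i])=2/(1+s_n)\le2\varepsilon_i$. This step contributes at most $4\varepsilon_i$.

At an absorbing step, set $s_n=\sigma_i$ and take $q_n$ from Step 4. By (5.8), the thresholds at $d_l$ with $l<i$ are inactive. Those with $l>i$ remove from $w$ a sequence with values in $[0,1]$, supported on the coordinates from $d_{i+1}$ onward. Both of its norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are at most $2^{-d_{i+1}/2}$. Since $\nu(w,z)\le2\|w\|_2+|z|_1$, it follows that
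$$\nu(Qq_n-Q_iq_n)\le3\cdot2^{-d_{i+1}/2}+2\tau_{2i+2}.$$
By (5.7), the second terms of the defects at these steps have sum at most $3\varepsilon_i$. By (5.8), using $q_n$ in place of $(0,e_{2i+2})$ adds at most $3L_i\kappa_i\le3\varepsilon_i$.

Finally, ending the period at $(0,e_{2i+2})$ instead of $\xi^{L_i}[i]$ costs at most $\varepsilon_i$.

The total defect is thus at most $17\sum_i\varepsilon_i\le17\cdot10^{-5}$. We have $\bar\xi_{n_i}=0$, while (5.3) gives $\bar\xi_{n_i+2}\ge1/208>68\cdot10^{-5}$. Lemma 4.2 completes the proof. □

Theorems 3.2 and 5.2 together give the exact criterion.

**Theorem 5.3.** *For $S\subset\mathbb N$ the following are equivalent.*

(i) *$S$ is translation-finite.*

(ii) *In every reflexive strictly convex space with Opial's property, for all m-accretive $A,B$ with a common zero and all parameters satisfying $(\alpha)$, $(\beta)$ and (3.3), every sequence generated by (1.1) converges weakly to a common zero.*

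(iii) *The conclusion of* (ii) *holds in $E_0$ whenever $\alpha_n=\beta_n=\frac12$, $r_n=1$ and $s_n\ge1$ for all $n$, with $s_n=1$ for $n\notin S$.*

*Proof.* Theorem 3.2 shows that (i) implies (ii). Statement (iii) is a special case of (ii). Theorem 5.2 shows that (iii) implies (i). □

The gaps between the squares tend to infinity, so the squares are translation-finite. The primes are not, as one sees by taking $D=\{a_1,a_2,\dots\}$ in Lemma 2.3.

**Corollary 5.4.** *Consider (1.1) with $\alpha_n=\beta_n=\frac12$ and $r_n=1$, for m-accretive operators with a common zero. If $s_n=1$ whenever $n$ is not a square, then the scheme converges weakly to a common zero in every reflexive strictly convex space with Opial's property. On the other hand, there is a weakly divergent instance in $E_0$ with $s_n=1$ whenever $n$ is not prime.*
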